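\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FD}{\textsc{Fair $k$-Division Under Conflicts}}
\newcommand{\EM}{\textsc{Bipartite Exact Matching}}
\newcommand{\Col}{\operatorname{Col}}
\newcommand{\ind}{\subseteq_{\mathrm i}}

\title{Fair allocation with $H$-free conflict graphs:\\ a complexity dichotomy for two or more agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \FD, indivisible items are the vertices of a graph, $k$ agents receive disjoint independent sets, and the smallest total profit of an agent is to be maximized. We ask which single forbidden induced subgraph $H$ makes this problem tractable, and answer the question for every $H$ and every fixed $k\ge2$. If $H$ is an induced subgraph of $P_5+sP_1$ or of $sP_3$ for some $s$, then there are a pseudo-polynomial algorithm and a fully polynomial approximation scheme. Both are deterministic, except when $k\ge5$ and $H$ contains an induced $P_3+P_2$. In that case they call an algorithm for \EM, such as the classical randomized one. For every other $H$ the problem is strongly NP-hard, even with identical profit functions. The use of matchings cannot be avoided: for $k\ge7$ and every tractable $H$ containing an induced $P_3+P_2$, a deterministic pseudo-polynomial algorithm exists if and only if \EM\ is in P. For $k\ge7$ we also determine, unconditionally, the graphs $H$ for which there are polynomial-size dynamic programs whose steps do not depend on the profits.
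\end{abstract}

\section{Introduction}

A basic task in fair division is to distribute indivisible items so that the agent who is worst off does as well as possible. Often some pairs of items cannot go to the same agent, for instance jobs that overlap in time. Chiarelli, Krnc, Milani\v c, Pferschy, Piva\v c, and Schauer~\cite{source} modeled such restrictions by a conflict graph and studied how its structure affects the complexity of the problem. For a fixed number of agents they gave pseudo-polynomial algorithms for chordal graphs, cocomparability graphs, biconvex bipartite graphs, and graphs of bounded treewidth. They proved strong NP-hardness for bipartite graphs and their line graphs.

They also noted that the problem stays hard on many classes defined by one forbidden induced subgraph $H$. None of their algorithms, however, is designed for such a class. This suggests a question which, as far as we know, has not been raised: \emph{which single pattern of conflicts has to be excluded in order to make fair allocation tractable?} We give a complete answer for every fixed number of at least two agents.

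\subsection{Problem definitions}

Let $[k]=\{1,\dots,k\}$ be the set of agents. A \emph{partial $k$-coloring} of a graph $G$ is a tuple $(X_1,\dots,X_k)$ of pairwise disjoint independent sets. Given additive profit functions $p_1,\dots,p_k$, its \emph{profit profile} is $(p_1(X_1),\dots,p_k(X_k))$, and the smallest entry of the profile is its \emph{satisfaction level}.

\medskip
\noindent\FD\\[0.5ex]
\begin{tabular}{ll}
\textbf{Input:} & A graph $G=(V,E)$ and functions $p_1,\dots,p_k\colon V\to\mathbb Z_{\ge0}$.\\
\textbf{Task:} & Find a partial $k$-coloring of $G$ whose satisfaction level is largest.
\end{tabular}

\medskip
The decision version asks whether a given level $q$ can be reached. Throughout, $k$ is a constant, $n=|V|$, and $Q=\max_j p_j(V)$. For $k\ge2$ the problem contains \textsc{Partition}, so the positive results to look for are pseudo-polynomial algorithms, whose running time is polynomial in $n$ and $Q$.

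The following problem of Papadimitriou and Yannakakis~\cite{PY} will play a role.

\medskip
\noindent\EM\\[0.5ex]
\begin{tabular}{ll}
\textbf{Input:} & A bipartite graph with red and blue edges, and an integer $r$.\\
\textbf{Task:} & Decide whether some perfect matching has exactly $r$ red edges.
\end{tabular}

\medskip
It has a randomized polynomial-time algorithm~\cite{MVV}. A deterministic one is announced in a recent preprint of Du~\cite{Du}. None of our proofs relies on that preprint.

\medskip
\noindent\textbf{Dynamic programs.}
The steps of the dynamic programs in~\cite{source} are determined by the graph alone. We formalize this property by the Minkowski circuits of Jukna~\cite{Jukna}.

\begin{definition}
A \emph{program} over a finite set $Z$ is an acyclic circuit whose gates hold sets of vectors in $\mathbb Z_{\ge0}^Z$. An input gate holds $\emptyset$, $\{0\}$, or a single unit vector. Any other gate has two predecessors, holding sets $F$ and $F'$, and holds either $F\cup F'$ or $F+F'=\{x+x':x\in F,\ x'\in F'\}$. The program \emph{generates} the set held by its output gate. Its \emph{size} is the number of gates.
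\end{definition}

We identify subsets of $Z$ with their characteristic vectors, and a partial $k$-coloring with the subset $\{(v,j):v\in X_j\}$ of $V\times[k]$. A polynomial-size program that generates the set of partial $k$-colorings yields a pseudo-polynomial algorithm (Lemma~\ref{lem:eval}).

\subsection{Our goal and contributions}

Our goal is to classify the problem on $H$-free graphs for all $H$. We write $H\ind H'$ if $H$ is isomorphic to an induced subgraph of $H'$. The path on $t$ vertices is $P_t$, the sign $+$ between graphs denotes disjoint union, and $sH$ consists of $s$ disjoint copies of $H$.

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and a graph $H$, and consider \FD\ on $H$-free graphs.
\begin{enumerate}
\item[(a)] If $H\ind P_5+sP_1$ or $H\ind sP_3$ for some $s$, then the problem has a pseudo-polynomial algorithm and a fully polynomial approximation scheme. If $k\ge5$ and $P_3+P_2\ind H$, both use an oracle for \EM, and hence can be implemented as randomized algorithms. In all other cases both are deterministic.
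\item[(b)] For every other $H$, the decision version is strongly NP-complete, even if $p_1=\dots=p_k$.
\end{enumerate}
\end{theorem}

With the algorithm of~\cite{Du}, all of part~(a) becomes deterministic. Our exact algorithms compute the set of all profit profiles. They therefore also optimize other objectives, such as the Nash welfare or the leximin order.

The second result shows that the tractable cases are of two different kinds.

\begin{theorem}\label{thm:second}
Fix $k\ge7$ and a graph $H$.
\begin{enumerate}
\item[(a)] If $H\ind P_5+sP_1$ or $H\ind sP_2$ for some $s$, then the partial $k$-colorings of $H$-free graphs are generated by programs of polynomial size. For every other $H$, there are arbitrarily large $H$-free graphs that require size $2^{\Omega(n^{1/3})}$.
\item[(b)] If $P_3+P_2\ind H\ind sP_3$ for some $s$, then \FD\ on $H$-free graphs has a deterministic pseudo-polynomial algorithm if and only if \EM\ is in~P.
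\end{enumerate}
\end{theorem}

Table~\ref{tab} summarizes the classification. Section~\ref{sec:hard} contains the negative results, Section~\ref{sec:alg} the exact algorithms, and Section~\ref{sec:apx} the approximation scheme.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
forbidden graph & $2\le k\le4$ & $k\in\{5,6\}$ & $k\ge7$\\ \hline
$H\ind P_5+sP_1$ or $H\ind sP_2$ & DP & DP & DP\\
$P_3+P_2\ind H\ind sP_3$ & DP & reduces to EM & equivalent to EM, no DP\\
all other $H$ & sNPc & sNPc & sNPc, no DP
\end{tabular}
\caption{\FD\ on $H$-free graphs. DP stands for programs of polynomial size, EM for \EM\ (with the profits written in unary), and sNPc for strongly NP-complete.}
\label{tab}
\end{table}

\subsection{Overview of related work}

For $k\ge2$, the results of~\cite{source} give strong NP-hardness on $H$-free graphs unless every component of $H$ is a path. Pseudo-polynomial algorithms for convex bipartite graphs and for graphs of bounded clique-width or tree-independence number appear in~\cite{followup}. Parameterized algorithms are studied in~\cite{Band}, and other notions of fairness under conflicts in~\cite{Equbal,HH}.

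The closest line of research concerns \textsc{Max-Weight List $k$-Colorable Induced Subgraph}, where a single sum of weights is maximized. On $P_5$-free graphs this problem is polynomial-time solvable. The case $k=1$ is due to Lokshtanov, Vatshelle, and Villanger~\cite{LVV}, the case $k=2$ without lists to Agrawal et al.~\cite{Agrawal}, and the general case to Lokshtanov et al.~\cite{LRSSZ}. Henderson et al.~\cite{HSSW} solved it on $(P_5+sP_1)$-free graphs. Galby et al.~\cite{GLMN} solved it on $sP_3$-free graphs, by a reduction to weighted matching that extends an idea of Chudnovsky, Hajebi, and Spirkl~\cite{CHS}. The problem is NP-hard on $(P_6,P_5+P_2)$-free graphs for $k\ge2$~\cite{Dab}, and on $(P_4+P_2)$-free graphs for $k\ge5$~\cite{Cout}. Together these results give a dichotomy for $k\ge5$~\cite{GLMN}; see also~\cite{GLMN2}.

Theorem~\ref{thm:main} shows that for the max-min objective the same boundary is reached with only two agents. This needs a new reduction, since the one in~\cite{Cout} uses five colors. The positive results do not follow from those for the sum either. On bipartite graphs, for example, two agents can maximize their total profit in polynomial time, whereas the max-min problem is strongly NP-hard~\cite{source}.

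For $(P_5+sP_1)$-free graphs we follow the plan of~\cite{Agrawal,HSSW,LRSSZ}: guess a small dominating set for each component of a solution, reduce the number of colors, and assemble the components through an auxiliary graph. Those papers fix the weights and exchange the components of an optimal solution one at a time. We instead enlarge all components of an arbitrary coloring simultaneously, without changing their closed neighborhoods. This produces one program for all colorings. Further borrowed tools are credited where they are used.

\subsection{Definitions and notation}

Graphs are finite and simple. A graph $G$ is \emph{$H$-free} if $H\ind G$ fails. The \emph{claw} is $K_{1,3}$. For a vertex set $X$, the set $N[X]$ consists of $X$ and all neighbors of its vertices, and $N(X)=N[X]\setminus X$. Two sets $X,Y$ \emph{touch} if $N[X]\cap Y\ne\emptyset$; this relation is symmetric. We identify components with their vertex sets. A graph is $P_3$-free exactly when its components are cliques.

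For a tuple $L=(L_1,\dots,L_k)$ of vertex sets, an \emph{$L$-coloring} is a partial $k$-coloring with $X_j\subseteq L_j$ for all $j$. The set of all $L$-colorings is $\Col(L)$. Agent $j$ is \emph{active} in $L$ if $L_j\neq\emptyset$. We write $L|U$ for $(L_1\cap U,\dots,L_k\cap U)$.

\begin{observation}\label{obs:cases}
Let $H$ be a graph and let $s\ge|V(H)|$.
\begin{enumerate}
\item[(i)] Either $H\ind P_5+sP_1$, or $H\ind sP_3$, or $H$ contains an induced cycle, claw, $P_6$, or $P_4+P_2$.
\item[(ii)] Either $H\ind P_5+sP_1$, or $H\ind sP_2$, or $H$ contains an induced cycle, claw, or $P_3+P_2$.
\end{enumerate}
\end{observation}

\begin{proof}
Suppose that $H$ contains none of the listed graphs. Since $P_3+P_2\ind P_6$, in both cases its components are paths with at most five vertices. If one of them has at least four vertices in~(i), or at least three in~(ii), then all the others are single vertices.
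\end{proof}

\section{Hardness results}\label{sec:hard}

\subsection{General hardness results}

It is convenient to give each agent a target of its own. In the \emph{demand version}, the input also contains integers $q_1,\dots,q_k\ge0$, and we ask for a partial $k$-coloring with $p_j(X_j)\ge q_j$ for all~$j$. The next lemma is a variant of the padding argument for sustainable classes in~\cite{source}.

\begin{lemma}\label{lem:demand}
The demand version on a graph $G$ reduces in polynomial time to the decision version of \FD\ on $G+kP_1$. The numbers grow at most polynomially, and identical profit functions remain identical.
\end{lemma}

\begin{proof}
Let $q=Q+1+\max_jq_j$ and add isolated vertices $x_1,\dots,x_k$. If the profit functions are not all equal, let $x_j$ be worth $q-q_j$ to agent $j$ and nothing to the others. Then level $q$ can be reached exactly when the demands can be met in $G$.

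If they are all equal, let $x_j$ be worth $q-q_j$ to everybody. Since $q>Q$, a solution of level $q$ gives each agent exactly one new vertex. After renaming the agents, agent $j$ has $x_j$, and the same equivalence holds.
\end{proof}

Cycles, the claw, $P_6$, $P_4+P_2$, and $P_3+P_2$ have no isolated vertices. Hence Lemma~\ref{lem:demand} never creates an induced copy of one of them. Membership in NP is clear in all cases below.

The following statement is proved in~\cite{source} for arbitrary profit functions. We use the same two source problems.

\begin{lemma}\label{lem:cycleclaw}
Let $k\ge2$ and let $H$ be a cycle or the claw. The decision version of \FD\ is strongly NP-complete on $H$-free graphs, even with identical profit functions.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:demand} with unit profits. If $H$ is a cycle, it is NP-complete to decide whether an $H$-free graph has an independent set of size $\ell$~\cite{Poljak}. This is the demand version with demands $(\ell,0,\dots,0)$.

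It is also NP-complete to decide whether a bipartite graph with $2\nu$ vertices has a perfect matching and a matching of size at least $\ell$ disjoint from it~\cite{Palv}. This is the demand version on its line graph, which is claw-free, with demands $(\nu,\ell,0,\dots,0)$.
\end{proof}

\subsection{Graphs with no induced $P_6$ or $P_4+P_2$}

By Observation~\ref{obs:cases}(i), one more reduction completes the proof of Theorem~\ref{thm:main}(b). In its instances the largest total profit of two agents is known in advance. The difficulty lies in dividing this total as prescribed.

\begin{theorem}\label{thm:hard}
For every $k\ge2$, the decision version of \FD\ is strongly NP-complete on graphs that are both $P_6$-free and $(P_4+P_2)$-free, even with identical profit functions.
\end{theorem}

\begin{proof}
We reduce \textsc{Clique} to the demand version. Let $F$ be a graph with $\nu$ vertices and $m$ edges, and let $\ell$ satisfy $2\le\ell\le\nu$ and $\binom\ell2\le m$. An \emph{element} is a vertex or an edge of $F$. Put $\mu=2m+1$. Give each vertex $v$ of $F$ the weight $w_v=\mu$ and each edge $e$ the weight $w_e=(\nu+1)\mu$. Let $W$ be the total weight of all elements, and set
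\[
\Lambda=3W+2m+2,\qquad w^*=\mu\Bigl(\ell+(\nu+1)\tbinom\ell2\Bigr),\qquad t^*=2m-\ell(\ell-1).
\]
Note that $w^*\le W$ and $0\le t^*\le2m$.

The conflict graph $G$ is built as follows.
\begin{itemize}
\item Take a complete bipartite graph with sides $A=\{a_0\}\cup\{a_x:x\text{ an element}\}$ and $B=\{b_0\}\cup\{b_x:x\text{ an element}\}$.
\item For each element $x$, add a vertex $c_x$ adjacent to $a_x$ and $b_x$.
\item For each edge $e$ of $F$ and each endpoint $v$ of $e$, add a vertex $z_{e,v}$ adjacent to $a_e$ and $b_v$.
\end{itemize}
All agents have the profit function $p$ given by
\[
p(a_0)=\Lambda,\qquad p(b_0)=p(z_{e,v})=1,\qquad p(a_x)=p(b_x)=w_x,\qquad p(c_x)=2w_x.
\]
The demands are
\[
q_1=\Lambda+2W-w^*+t^*,\qquad q_2=1+W+w^*+2m-t^*,\qquad q_3=\dots=q_k=0.
\]
Thus $q_1+q_2=2\Lambda-1$, and all numbers are polynomial in $\nu$.

We first check that $G$ belongs to the class. A vertex outside $A\cup B$ has exactly two neighbors, and they are adjacent. So the inner vertices of an induced path lie in $A\cup B$. Since complete bipartite graphs are $P_4$-free, $G$ is $P_6$-free. Next, every edge of $G$ has an endpoint in $A\cup B$. If it has one in $A$, then a path not touching this edge lies in $G-B$. Otherwise such a path lies in $G-A$. Both graphs are disjoint unions of stars, so $G$ is $(P_4+P_2)$-free.

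Suppose that $F$ has a clique of size $\ell$, and let $S$ consist of its vertices and edges. Then $w(S)=w^*$. The sets
\begin{align*}
X_1&=\{a_0\}\cup\{a_x:x\in S\}\cup\{c_x:x\notin S\}\cup\{z_{e,v}:e\notin S\},\\
X_2&=\{b_0\}\cup\{b_x:x\notin S\}\cup\{c_x:x\in S\}\cup\{z_{e,v}:e\in S\}
\end{align*}
are disjoint. They are independent, because $S$ contains the endpoints of each of its edges. Their profits are $q_1$ and $q_2$.

Conversely, suppose that a partial $k$-coloring meets the demands. The set $X_1\cup X_2$ contains at most two vertices of each triangle $\{a_x,b_x,c_x\}$, and these are worth at most $3w_x$. Hence
\begin{equation}\label{eq:tight}
p\bigl((X_1\cup X_2)\setminus\{a_0\}\bigr)\le3W+2m+1=\Lambda-1.
\end{equation}
As $q_1\ge\Lambda$, we get $a_0\in X_1$. As $q_1+q_2=2\Lambda-1$, equality holds in~\eqref{eq:tight}, and $p(X_1)=q_1$. Therefore $X_1\cup X_2$ contains $b_0$, every $z_{e,v}$, every $c_x$, and exactly one of $a_x,b_x$ for every $x$. It follows that $b_0\in X_2$, that $X_1$ avoids $B$, and that $X_2$ avoids $A$.

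Let $S$ be the set of elements $x$ with $a_x\in X_1$. For $x\in S$ we have $c_x\in X_2$. For $x\notin S$ we have $b_x\in X_2$ and $c_x\in X_1$. If an edge $e\in S$ had an endpoint $v\notin S$, then $z_{e,v}$ would have a neighbor in each of $X_1$ and $X_2$, which is impossible. So $S$ contains the endpoints of each of its edges.

Let $t$ be the number of vertices $z_{e,v}$ in $X_1$. Then $p(X_1)=\Lambda+2W-w(S)+t$, and hence $w(S)-w^*=t-t^*$. The left side is divisible by $\mu$, and the right side has absolute value less than $\mu$. Thus $w(S)=w^*$, that is,
\[
|S\cap V(F)|+(\nu+1)\,|S\cap E(F)|=\ell+(\nu+1)\tbinom\ell2 .
\]
Consequently $S$ consists of $\ell$ vertices and $\binom\ell2$ edges between them, and $F$ has a clique of size $\ell$. Lemma~\ref{lem:demand} finishes the proof.
\end{proof}

\subsection{Graphs with no induced $P_3+P_2$}

We now show that seven agents suffice to encode arbitrary bipartite matching problems in $(P_3+P_2)$-free graphs.

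\begin{lemma}\label{lem:encode}
Let $B_0$ be a bipartite graph with sides of equal size and no isolated vertices. In polynomial time one can construct a bipartite graph $B$ with sides $U$ and $W$, where $|U|=|W|=O(|E(B_0)|)$, a map $\varphi\colon U\to[7]$, and a $(P_3+P_2)$-free graph $G$ on $W$ with the following properties.
\begin{enumerate}
\item[(i)] Let $L_j=N_B(\varphi^{-1}(j))$. The map $uw\mapsto(w,\varphi(u))$ is a bijection from $E(B)$ to $\{(w,j):w\in L_j\}$. It takes the matchings of $B$ onto the $L$-colorings of $G$.
\item[(ii)] Each edge $e$ of $B_0$ has two edges $e',e''$ of $B$ of its own, whose endpoints in $U$ are mapped to $1$ and $2$, respectively. There is a bijection $M_0\mapsto M$ between the perfect matchings of $B_0$ and those of $B$ such that $e\in M_0\Leftrightarrow e'\in M\Leftrightarrow e''\in M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace every vertex $v$ of $B_0$, of degree $d$, by a path $v_1\bar v_1v_2\bar v_2\cdots\bar v_{d-1}v_d$, and attach the $i$th edge at $v$ to $v_i$. Give label~1 to the original edges, label~2 to the edges $v_i\bar v_i$, and label~3 to the edges $\bar v_iv_{i+1}$. The resulting graph $B_1$ is bipartite with sides of equal size, and edges with a common endpoint have different labels. Obtain $B$ by replacing each edge of $B_1$ by a path with five edges. Let $U,W$ be the sides of $B$, extending those of $B_1$. For an edge $e$ of $B_0$, let $e'$ and $e''$ be the first and third edges of its path, counted from the end in $U$.

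A perfect matching of $B$ uses either the three odd-numbered or the two even-numbered edges of each such path. In a perfect matching of $B_1$, the vertices $\bar v_1,\dots,\bar v_{d-1}$ cover all but one of $v_1,\dots,v_d$, and each choice of the remaining vertex occurs in exactly one way. This gives the bijection in~(ii).

Let $\Theta$ consist of two vertices $u^*,w^*$ joined by three internally disjoint paths with five edges each. It is bipartite, has seven vertices on each side, and has girth ten. We identify the side of $u^*$ with $[7]$, so that $u^*=1$ and the vertex two steps from $u^*$ along the first path is $2$. The vertices on the other side are called \emph{types}.

Define a homomorphism $\varphi\colon B\to\Theta$ as follows. The vertices of $B_1$ in $U$ go to $u^*$, and those in $W$ go to $w^*$. The path replacing an edge with label $i$ goes onto the $i$th path of $\Theta$. This completes~(ii). By the choice of labels, $\varphi$ is injective on the neighborhood of every vertex.

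Two distinct vertices $w,w'\in W$ are adjacent in $G$ if they have a common neighbor in $B$, or if their types $\varphi(w),\varphi(w')$ are at distance at least four in $\Theta$. In either case the types are different.

For $j\in[7]$, let $W_j\supseteq L_j$ be the set of vertices whose type is adjacent to $j$. Two vertices of $W_j$ are adjacent in $G$ exactly when they have a common neighbor $u$ in $B$. In that case $\varphi(u)=j$, because $\Theta$ has no $4$-cycle. Moreover, each vertex of $W$ has at most one neighbor in $\varphi^{-1}(j)$. Hence $G[W_j]$ is $P_3$-free, and the components of $G[L_j]$ are the sets $N_B(u)$ with $\varphi(u)=j$. This proves~(i).

Finally, let $xy$ be an edge of $G$. Every vertex outside $N_G[\{x,y\}]$ has its type in the set $T$ of types within distance two of both $\varphi(x)$ and $\varphi(y)$. If $\varphi(x)$ and $\varphi(y)$ have a common neighbor $j$, then all of $T$ is adjacent to $j$, since otherwise $\Theta$ has a cycle of length at most six. If they are at distance at least four, then $|T|\le1$, since otherwise $\Theta$ has a cycle of length at most eight. So all vertices outside $N_G[\{x,y\}]$ lie in one set $W_j$, and they induce no $P_3$. Thus $G$ is $(P_3+P_2)$-free.
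\end{proof}

\begin{theorem}\label{thm:EMhard}
For every $k\ge7$, \EM\ reduces in polynomial time to the decision version of \FD\ on $(P_3+P_2)$-free graphs with polynomially bounded profits.
\end{theorem}

\begin{proof}
Let $(B_0,r)$ be an instance. We may assume that both sides of $B_0$ have $\nu$ vertices, that no vertex is isolated, and that $0\le r\le\nu$. Apply Lemma~\ref{lem:encode}, and put $\mu=|E(B_0)|+1$ and $n_j=|\varphi^{-1}(j)|$. Mark the edges $e'$ with $e$ red and the edges $e''$ with $e$ blue.

For an edge $uw$ of $B$ with $\varphi(u)=j$, let $p_j(w)=\mu+1$ if the edge is marked and $p_j(w)=\mu$ otherwise. All other profits are zero. The demands are
\[
q_1=\mu n_1+r,\qquad q_2=\mu n_2+\nu-r,\qquad q_j=\mu n_j\ \ (3\le j\le7),\qquad q_j=0\ \ (j>7).
\]
Items of profit zero can be dropped, so it suffices to consider $L$-colorings, that is, matchings of $B$. Each agent has fewer than $\mu$ marked edges. Hence agent $j\le7$ needs at least $n_j$ items, and the matching must be perfect. A perfect matching meets the demands exactly when its counterpart in $B_0$ has at least $r$ red edges and at least $\nu-r$ blue edges. This means that it has exactly $r$ red edges. Now apply Lemma~\ref{lem:demand}.
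\end{proof}

Lemma~\ref{lem:encode} also gives an unconditional lower bound. The proof adapts a known counting argument and is given in Appendix~\ref{app}.

\begin{theorem}\label{thm:lower}
Let $k\ge7$, and let $H$ contain an induced cycle, claw, or $P_3+P_2$. There are arbitrarily large $H$-free graphs for which every program generating the partial $k$-colorings has size $2^{\Omega(n^{1/3})}$.
\end{theorem}

\section{Pseudo-polynomial algorithms for special graph classes}\label{sec:alg}

In this section $k$ and $s$ are constants, and the degrees of polynomials may depend on them. Unions and sums of many sets abbreviate chains of gates. An empty sum is $\{0\}$.

\begin{lemma}\label{lem:eval}
Given a program of size $S$ that generates the partial $k$-colorings of $G$, the set of all profit profiles can be computed in time $O(S(Q+1)^{2k})$. A coloring with any one of these profiles can be found in time polynomial in $S$, $n$, and $Q$.
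\end{lemma}

\begin{proof}
The profile is a linear function of the characteristic vector, and taking images under a linear map commutes with unions and sums. So we replace the input vectors by their images and evaluate the gates. Tuples with an entry above $Q$ can be discarded, because all entries are nonnegative and no output tuple has such an entry. Each gate then holds at most $(Q+1)^k$ tuples. To recover colorings, we store one preimage with each tuple.
\end{proof}

\subsection{$P_5$-free graphs}

We use two known results.

\begin{lemma}[Bacs\'o and Tuza~\cite{BT}]\label{lem:BT}
Every connected $P_5$-free graph has a dominating set that is a clique or induces a $P_3$.
\end{lemma}

\begin{lemma}[Lokshtanov, Vatshelle, and Villanger~\cite{LVV}]\label{lem:LVV}
Given a connected $P_5$-free graph $G$, one can compute in polynomial time a family $\Pi$ of vertex sets with the following property. For every maximal independent set $I$ with $|I|\ge2$, there is a chordal supergraph of $G$ on the same vertex set in which $I$ is independent and all maximal cliques belong to $\Pi$.
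\end{lemma}

Taking a clique tree of the supergraph, we obtain the following for every independent set $I$ with $|I|\ge2$: the graph $G$ has a tree decomposition in which every bag belongs to $\Pi$ and contains at most one vertex of $I$. The usual dynamic program over such a family~\cite{FV,LVV} is a program in our sense. We verify this for completeness.

\begin{lemma}\label{lem:IS}
Given a $P_5$-free graph $G$, one can construct in polynomial time a program that generates its independent sets.
\end{lemma}

\begin{proof}
Summing over the components, we may assume that $G$ is connected. Let $\Pi$ be as in Lemma~\ref{lem:LVV}. Let $\mathcal C$ consist of $V(G)$ and the components of the graphs $G-\Omega$ with $\Omega\in\Pi$. For $C\in\mathcal C$ and $J\subseteq N(C)$ with $|J|\le1$, define
\[
F(C,J)=\bigcup_{\Omega,Y}\Bigl(\{Y\}+\sum_{C'}F\bigl(C',(J\cup Y)\cap N(C')\bigr)\Bigr).
\]
Here $\Omega$ ranges over the members of $\Pi$ that meet $C$ and contain $N(C)$, the set $Y\subseteq\Omega\cap C$ satisfies $|J|+|Y|\le1$, and $C'$ ranges over the components of $G[C\setminus\Omega]$. We have
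\begin{equation}\label{eq:nbh}
N(C')\subseteq N(C)\cup(\Omega\cap C)\subseteq\Omega .
\end{equation}
So $C'$ is a component of $G-\Omega$, and it is smaller than $C$. The recursion thus defines a program of polynomial size. By induction, every $X\in F(C,J)$ is a subset of $C$ for which $X\cup J$ is independent.

Let $I$ be an independent set with $|I|\ge2$, and fix a tree decomposition for it as above. We claim that $I\cap C\in F(C,I\cap N(C))$ whenever $C$ is $V(G)$ or a component of $G-B_t$ for a bag $B_t$.

First, some bag $\Omega$ meets $C$ and contains $N(C)$. This is trivial for $C=V(G)$. Otherwise, the nodes whose bags meet $C$ form a subtree, and we let $\Omega$ be the bag of its node closest to $t$. A vertex of $N(C)$ lies in $B_t$ and in some bag of this subtree, and hence in $\Omega$.

Now let $J=I\cap N(C)$ and $Y=I\cap\Omega\cap C$. Then $|J|+|Y|\le|I\cap\Omega|\le1$. By~\eqref{eq:nbh}, $(J\cup Y)\cap N(C')=I\cap N(C')$ for every $C'$. The claim follows by induction on $|C|$. It remains to output the union of $F(V(G),\emptyset)$ with the sets of size at most one.
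\end{proof}

The next lemma is essentially Claim~3.1 of~\cite{LRSSZ}.

\begin{lemma}\label{lem:two}
Let $d$ be a vertex of a $P_5$-free graph and let $I\subseteq N(d)$ be independent. There is a set $K\subseteq I$ with $|K|\le2$ and $N(K)\setminus N[d]=N(I)\setminus N[d]$.
\end{lemma}

\begin{proof}
Take a minimal $K\subseteq I$ satisfying the equality, and suppose that it contains distinct vertices $c_1,c_2,c_3$. For $i=1,2$ there is a vertex $w_i\notin N[d]$ whose only neighbor in $K$ is $c_i$. If $w_1$ and $w_2$ are nonadjacent, then $w_1c_1dc_2w_2$ is an induced $P_5$. Otherwise $w_2w_1c_1dc_3$ is one.
\end{proof}

We use it to remove all conflicts between the neighbors and the non-neighbors of a vertex. We allow any $s\ge0$ here, guessing $s$ vertices as in~\cite{HSSW}.

\begin{lemma}\label{lem:sep}
Given a $(P_5+sP_1)$-free graph $G$ and a vertex $d$, one can compute in polynomial time a family $\mathcal A_d$ of subsets of $V(G)\setminus\{d\}$ such that
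\begin{enumerate}
\item[(i)] for every $A\in\mathcal A_d$, no edge joins $A\cap N(d)$ to $A\setminus N[d]$;
\item[(ii)] every independent set of $G-d$ is contained in a member of $\mathcal A_d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=V(G)\setminus N[d]$. For $T\subseteq M$, the set $A(T)=T\cup(N(d)\setminus N(T))$ satisfies~(i). For all $Z\subseteq M$ and $K\subseteq N(d)$ with $|Z|\le s$ and $|K|\le2$, we put into $\mathcal A_d$ the sets $A(Z)$ and $A(T_{Z,K})$, where
\[
T_{Z,K}=Z\cup\bigl(M\setminus(N[Z]\cup N(K))\bigr).
\]

Let $I$ be an independent set of $G-d$. If $|I\cap M|<s$, then $I\subseteq A(I\cap M)\in\mathcal A_d$. Otherwise choose $Z\subseteq I\cap M$ with $|Z|=s$. The graph $G-N[Z]$ is $P_5$-free and contains $d$ and $I\setminus Z$. Apply Lemma~\ref{lem:two} to $I\cap N(d)$ in this graph, obtaining $K$. Since $I$ is independent, $I\cap M\subseteq T_{Z,K}$. A vertex of $I\cap N(d)$ has no neighbor in $Z$, and all its neighbors in $M\setminus N[Z]$ lie in $N(K)$. So it has no neighbor in $T_{Z,K}$. Hence $I\subseteq A(T_{Z,K})$.
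\end{proof}

A \emph{seed} is a pair $(D,K)$ of vertex sets such that $\emptyset\ne D\subseteq K$, the graph $G[D]$ is connected, $|D|\le k+1$, and $|K|\le(k+1)(2k+1)$. Its \emph{region} is
\[
R(D,K)=\{v\in N[D]:N[v]\subseteq N[K]\}.
\]
There are polynomially many seeds. Since $D\subseteq R(D,K)\subseteq N[D]$, each region induces a connected graph. The following lemma is the key to treating all colorings at once.

\begin{lemma}\label{lem:region}
Let $G$ be $P_5$-free, and let $C\ne\emptyset$ induce a connected $k$-colorable subgraph. Then there is a seed $(D,K)$ whose region $R$ satisfies $D\subseteq C\subseteq R$ and $N[R]=N[C]$.
\end{lemma}

\begin{proof}
Let $D$ be a dominating set of $G[C]$ given by Lemma~\ref{lem:BT}. Since $G[C]$ is $k$-colorable, $|D|\le k+1$. Partition $C$ into independent sets $C_1,\dots,C_k$. For $d\in D$ and $j\in[k]$, apply Lemma~\ref{lem:two} in $G$ to $C_j\cap N(d)$, obtaining $K_{d,j}$. Let $K\subseteq C$ be the union of $D$ and all the sets $K_{d,j}$. Then $(D,K)$ is a seed.

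Consider a vertex $u\in N[C]\setminus N[D]$. It is not in $C$, and it has a neighbor in $C\setminus D$. This neighbor belongs to some $C_j\cap N(d)$ with $d\in D$. As $u\notin N[d]$, we get $u\in N(K_{d,j})$. Thus $N[K]=N[C]$. It follows that $C\subseteq R$ and $N[C]\subseteq N[R]\subseteq N[K]=N[C]$.
\end{proof}

\begin{theorem}\label{thm:P5}
For every $k\ge1$, given a $P_5$-free graph $G$ and a tuple $L$ of $k$ vertex sets, one can construct in polynomial time a program that generates $\Col(L)$.
\end{theorem}

\begin{proof}
We use induction on the number of active agents. If there are none, $\Col(L)=\{0\}$.

\smallskip
\emph{Step 1: one region.} Fix a seed $(D,K)$ with region $R$, and write $D=\{d_1,\dots,d_t\}$. Let $F_{D,K}$ be the set of $L$-colorings with $D\subseteq X_1\cup\dots\cup X_k\subseteq R$. We construct a program for this set. Partition $R\setminus D$ into $V_1,\dots,V_t$, placing a vertex in $V_a$ if $a$ is the smallest index for which it is adjacent to $d_a$.

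A \emph{guess} consists of an $L$-coloring $\psi=(D_1,\dots,D_k)$ with $\bigcup_jD_j=D$, together with sets $A_{j,a}\in\mathcal A_{d_a}$ for all $j\in[k]$ and $a\in[t]$. There are polynomially many guesses. For each of them define
\[
L'_j=\Bigl(L_j\cap R\cap\bigcap_{a=1}^tA_{j,a}\Bigr)\setminus N(D_j).
\]
We claim that
\begin{equation}\label{eq:region}
F_{D,K}=\bigcup_{\text{guesses}}\Bigl(\{\psi\}+\sum_{a=1}^t\Col(L'|V_a)\Bigr).
\end{equation}
For $a<b$ we have $V_a\subseteq N(d_a)$ and $V_b\cap N[d_a]=\emptyset$. By Lemma~\ref{lem:sep}(i), no edge joins $L'_j\cap V_a$ to $L'_j\cap V_b$. No edge joins $L'_j$ to $D_j$ either. Hence the right side of~\eqref{eq:region} is contained in the left side. Conversely, a coloring in $F_{D,K}$ is obtained from a guess with $D_j=X_j\cap D$ and $A_{j,a}\supseteq X_j\setminus D$, which exists by Lemma~\ref{lem:sep}(ii).

The agent who receives $d_a$ in $\psi$ is active in $L$ but not in $L'|V_a$. So the induction hypothesis provides programs for all terms of~\eqref{eq:region}.

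\smallskip
\emph{Step 2: combining the regions.} Let $G^\circ$ be the graph whose vertices are the seeds, with two seeds adjacent if their regions touch. This is a blob graph in the sense of~\cite{Gartland}, and it is $P_5$-free. Indeed, suppose that $R_1,\dots,R_5$ are the regions along an induced $P_5$ of $G^\circ$. Take a shortest path from $R_1$ to $R_5$ in the connected graph $G[R_1\cup\dots\cup R_5]$. Label each of its vertices with the index of a region containing it, starting with $1$ and ending with $5$. Consecutive labels differ by at most one. So this induced path has at least five vertices, a contradiction.

Apply Lemma~\ref{lem:IS} to $G^\circ$, and replace the unit vector of each seed $(D,K)$ by the program for $F_{D,K}$. Since sums distribute over unions, the new program generates
\begin{equation}\label{eq:all}
\bigcup_{I\text{ independent in }G^\circ}\ \sum_{(D,K)\in I}F_{D,K}.
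\end{equation}
Every member of~\eqref{eq:all} is an $L$-coloring, because the regions of an independent set of seeds do not touch.

Conversely, take an $L$-coloring. For each component $C$ of $G[X_1\cup\dots\cup X_k]$, choose a seed $(D,K)$ with region $R_C$ by Lemma~\ref{lem:region}. The restriction of the coloring to $C$ belongs to $F_{D,K}$. Let $C'$ be another component. Then $N[R_{C'}]=N[C']$ misses $C$. By symmetry of touching, $R_{C'}$ misses $N[C]=N[R_C]$. Hence the chosen seeds are distinct and form an independent set of $G^\circ$, and the coloring belongs to~\eqref{eq:all}.

Each call of the construction takes polynomial time and makes polynomially many recursive calls. The recursion has depth at most $k$, so the total time is polynomial.
\end{proof}

\subsection{$(P_5+sP_1)$-free graphs}

\begin{theorem}\label{thm:P5s}
For all $k\ge1$ and $s\ge0$, given a $(P_5+sP_1)$-free graph $G$ and a tuple $L$ of $k$ vertex sets, one can construct in polynomial time a program that generates $\Col(L)$.
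\end{theorem}

\begin{proof}
We use induction on $s$ plus the number of active agents. The case $s=0$ is Theorem~\ref{thm:P5}, so let $s\ge1$. A guess now consists of an agent $j$, a vertex $d\in L_j$, and sets $A_1,\dots,A_k\in\mathcal A_d$. Define
\[
L'_j=\emptyset,\qquad L'_i=L_i\cap A_i\cap N(d)\ \ (i\ne j),\qquad L''_i=(L_i\cap A_i)\setminus N[d]\ \ (i\in[k]).
\]
Let $\psi$ be the coloring that assigns $d$ to $j$ and assigns nothing else. Then
\[
\Col(L)=\{0\}\cup\bigcup_{\text{guesses}}\bigl(\{\psi\}+\Col(L')+\Col(L'')\bigr).
\]
Indeed, the right side consists of $L$-colorings by Lemma~\ref{lem:sep}(i). An $L$-coloring with $d\in X_j$ arises from a guess with $A_i\supseteq X_i\setminus\{d\}$ for all $i$.

The tuple $L'$ has fewer active agents than $L$. The sets of $L''$ lie in $G-N[d]$, which is $(P_5+(s-1)P_1)$-free. So the induction hypothesis applies to both. There are polynomially many guesses, and the recursion has depth at most $k+s$.
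\end{proof}

\subsection{$sP_2$-free and $sP_3$-free graphs}

The $sP_2$-free case follows at once from known results.

\begin{lemma}\label{lem:sP2}
For all $k,s\ge1$, a program generating the partial $k$-colorings of a given $sP_2$-free graph can be constructed in polynomial time.
\end{lemma}

\begin{proof}
The graph has polynomially many maximal independent sets~\cite{BY}, and they can be listed in polynomial time~\cite{Tsu}. For a $k$-tuple $L$ of such sets, each vertex $v$ can be left unassigned or given to any agent $j$ with $v\in L_j$, regardless of the other vertices. So $\Col(L)$ is a sum of $n$ sets, each consisting of $0$ and at most $k$ unit vectors. We take the union over all such $L$.
\end{proof}

For $sP_3$-free graphs, the maximal independent sets are replaced by a family that goes back to Lozin and Mosca~\cite{LM}.

\begin{lemma}[see {\cite[Lemma~8]{GLMN}}]\label{lem:amiable}
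Given an $sP_3$-free graph, one can compute in time $n^{O(s)}$ a family $\mathcal S$ of vertex sets such that every member induces a $P_3$-free graph and every independent set is contained in a member.
\end{lemma}

The set of partial $k$-colorings is therefore the union of the polynomially many sets $\Col(L)$ with $L\in\mathcal S^k$. Fix such an $L$. A \emph{slot of agent $j$} is a pair $(j,C)$, where $C$ is a component of $G[L_j]$. We say that the slot contains the items of $C$. Since $C$ is a clique, the $L$-colorings correspond to the matchings of the bipartite graph $B_L$ in which each item is joined to the slots containing it. This is the correspondence used in~\cite{CHS,GLMN}.

\begin{theorem}\label{thm:EMalg}
For all $k,s\ge1$, the profit profiles of an $sP_3$-free graph, together with a coloring for each of them, can be computed in pseudo-polynomial time with an oracle for \EM.
\end{theorem}

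\begin{proof}
Fix $L\in\mathcal S^k$. Give the edge between an item $v$ and a slot of agent $j$ the weight $p_j(v)(Q+1)^{j-1}$. A matching of $B_L$ has profile $(q_1,\dots,q_k)\in\{0,\dots,Q\}^k$ exactly when its weight is $\sum_jq_j(Q+1)^{j-1}$.

Add a disjoint copy of $B_L$, join every vertex to its copy, and give all new edges weight zero. The resulting graph is bipartite, and the restrictions of its perfect matchings to $B_L$ are precisely the matchings of $B_L$. Next, replace each edge of weight $\omega$ by a path with $2\omega+1$ edges. Color $\omega$ of its $\omega+1$ odd-numbered edges red and its other edges blue. Perfect matchings of weight $r$ now correspond to perfect matchings with $r$ red edges.

The final graph is bipartite, and its size is polynomial in $n$ and $Q$. Thus each of the $(Q+1)^k$ candidate profiles is tested by one oracle call. A matching can be recovered by deleting edges for as long as the answer stays positive.
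\end{proof}

The oracle can be replaced by the randomized algorithm of~\cite{MVV}, repeated so that all calls are correct with high probability. With at most four agents it is not needed, because the slots can then overlap only in very limited ways.

\begin{theorem}\label{thm:four}
For $k\le4$ and every $s\ge1$, a program generating the partial $k$-colorings of a given $sP_3$-free graph $G$ can be constructed in polynomial time.
\end{theorem}

\begin{proof}
It suffices to generate $\Col(L)$ for a fixed $L\in\mathcal S^k$. Let $\Gamma$ be the graph on the slots in which two slots are adjacent if they share an item. Slots of the same agent are nonadjacent. Moreover,
\begin{itemize}
\item[($*$)] a slot is adjacent to at most one slot of each other agent.
\end{itemize}
This holds because a clique meets at most one component of each $G[L_i]$.

Call a path $\sigma_0\sigma_1\sigma_2\sigma_3$ of $\Gamma$ \emph{bad} if its two ends belong to the same agent. A bad path involves exactly three agents. Choose items $x,y,z$ shared by its three consecutive pairs of slots. The items $x$ and $z$ lie in different slots of one agent, so they are distinct and nonadjacent. The item $y$ lies in a clique with each of them. Hence $xyz$ is an induced $P_3$ of $G$.

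Each of $x,y,z$ lies in slots of the path that belong to two of its three agents. Now consider two vertex-disjoint bad paths that involve the same three agents. An item of the first $P_3$ and an item of the second then lie in different slots of a common agent, so they are distinct and nonadjacent. There are at most four triples of agents, and $G$ is $sP_3$-free. Therefore a maximal family of vertex-disjoint bad paths, which can be found greedily, has at most $4(s-1)$ members. Let $Z$ be the set of their slots. Then $|Z|\le16(s-1)$, and $\Gamma-Z$ has no bad path.

By~($*$), all degrees in $\Gamma$ are at most three. Suppose that a slot $\sigma$ has degree three in $\Gamma-Z$. Then $k=4$, and $\sigma$ has a neighbor belonging to each other agent. Suppose further that, in $\Gamma-Z$, a neighbor $\sigma'$ of $\sigma$ has a neighbor $\tau\notin N[\sigma]$. By~($*$), the agent of $\tau$ differs from those of $\sigma$ and $\sigma'$. So it is the agent of another neighbor $\sigma''$ of $\sigma$, and $\sigma''\sigma\sigma'\tau$ is a bad path, a contradiction. Hence every component of $\Gamma-Z$ is a path, is a cycle, or has four vertices.

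It follows that $\Gamma-Z$ has a path decomposition with bags of size at most four. Adding $Z$ to every bag gives a path decomposition of $\Gamma$ with bags of size at most $16s$. Discard the items that lie in no slot. The slots containing a given item form a clique of $\Gamma$, so we can assign the item to a bag that contains all of them. List the items as $v_1,\dots,v_h$ in the order of their bags. Let $O_i$ be the set of slots that contain both an item among $v_1,\dots,v_i$ and a later item. Then $O_0=O_h=\emptyset$. For $i\ge1$, the set $O_i$ is contained in the bag of $v_i$, so $|O_i|\le16s$.

For $T\subseteq O_i$, let $F(i,T)$ be the set of $L$-colorings that assign only items among $v_1,\dots,v_i$ and whose occupied slots within $O_i$ are exactly those of $T$. We have $F(0,\emptyset)=\{0\}$. A member of $F(i-1,T)$ can be extended in the following ways.
\begin{itemize}
\item Leave $v_i$ unassigned. This gives a member of $F(i,T\cap O_i)$.
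\item Place $v_i$ in a slot $\sigma\notin T$ that contains it. This gives a member of $F(i,(T\cup\{\sigma\})\cap O_i)$.
\end{itemize}
These are exactly the feasible extensions, because an occupied slot that contains one of $v_i,\dots,v_h$ belongs to $O_{i-1}$. Each extension adds $0$ or a fixed unit vector. We obtain a program of size $O(n)$ for $F(h,\emptyset)=\Col(L)$.
\end{proof}

\section{Approximation}\label{sec:apx}

The approximation scheme of~\cite{source} rounds the states of a dynamic program. In view of Theorem~\ref{thm:lower}, we round the input instead, by standard scaling.

\begin{theorem}\label{thm:fptas}
Fix $k$. If \FD\ has a pseudo-polynomial algorithm on a class of graphs, then it has a fully polynomial approximation scheme on that class. The scheme uses randomness or an oracle only through that algorithm.
\end{theorem}

\begin{proof}
Let $0<\varepsilon<1$. For each power of two $z$ with $1\le z\le Q$, put $\delta=\varepsilon z/n$ and solve the instance with profits $\lfloor\min\{p_j(v),2z\}/\delta\rfloor$. These profits are at most $2n/\varepsilon$, so the total time is polynomial in the input length and $1/\varepsilon$. Among the solutions found and the empty coloring, return the best one for the original profits.

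If the optimum $z^*$ is positive, consider the value $z$ with $z\le z^*<2z$. Capping the profits at $2z$ leaves the level of an optimal solution at least $z^*$. Rounding them down to multiples of $\delta$ costs each agent at most $n\delta\le\varepsilon z^*$. Hence the solution found for this $z$ has level at least $(1-\varepsilon)z^*$.
\end{proof}

We can now collect the results.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:second}]
Theorem~\ref{thm:P5s} and Lemma~\ref{lem:sP2} construct programs in polynomial time when $H\ind P_5+sP_1$ or $H\ind sP_2$. By Observation~\ref{obs:cases}(ii), any other $H\ind sP_3$ contains an induced $P_3+P_2$. For such $H$ we use Theorem~\ref{thm:four} if $k\le4$, and Theorem~\ref{thm:EMalg} otherwise. With Lemma~\ref{lem:eval} and Theorem~\ref{thm:fptas}, this proves Theorem~\ref{thm:main}(a). Part~(b) follows from Observation~\ref{obs:cases}(i), Lemma~\ref{lem:cycleclaw}, and Theorem~\ref{thm:hard}.

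Theorem~\ref{thm:second}(a) follows from Theorem~\ref{thm:P5s}, Lemma~\ref{lem:sP2}, Observation~\ref{obs:cases}(ii), and Theorem~\ref{thm:lower}. Part~(b) follows from Theorems~\ref{thm:EMhard} and~\ref{thm:EMalg}.
\end{proof}

\section{Conclusions}

We classified \FD\ on $H$-free graphs for every $H$ and every fixed $k\ge2$. The graphs $H$ that lead to strong NP-hardness in Theorem~\ref{thm:main} are the same for all these $k$, with or without identical profits. The number of agents does affect the method. On $(P_3+P_2)$-free graphs, four agents can be handled by a program of polynomial size. For seven agents no such program exists, and the problem is equivalent to \EM.

We do not know what happens to these two statements for five and six agents. The exponents in our running times are large, and we have not tried to optimize them. It would also be interesting to determine how well the problem can be approximated on $(P_4+P_2)$-free and on $P_6$-free graphs.

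\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app}

The following lemma adapts the counting argument behind the monotone lower bound for the permanent of Jerrum and Snir~\cite{JS}.

\begin{lemma}\label{lem:count}
Let a program generate a family $\mathcal F$ of subsets of $Z$, let $\omega\colon Z\to\mathbb Z$, and let $E\subseteq Z$ be identified with the edge set of $K_{m,m}$, where $m\ge3$. Suppose that the sets $X\cap E$, with $X$ a member of $\mathcal F$ of maximum weight, are precisely the perfect matchings. Then the program has at least $2^{m/3}$ gates.
\end{lemma}

\begin{proof}
For each perfect matching $M$, fix a maximum-weight set $X\in\mathcal F$ with $X\cap E=M$. We trace $X$ back from the output. At a union gate we move to a predecessor that holds the current set. At a sum gate we write the current set as a sum of sets held by the predecessors, and follow a summand with at least half of its elements of $E$. A set held by an input has at most one element. So we reach a gate $g$ and a set $Y\subseteq X$ held by $g$ with $m/3\le|Y\cap E|\le2m/3$. Assign $M$ to $g$. By construction, $(X\setminus Y)+Y'\in\mathcal F$ for every vector $Y'$ held by $g$.

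Let $M'$ be assigned to the same gate, with sets $X'$ and $Y'$. Then $(X\setminus Y)+Y'$ and $(X'\setminus Y')+Y$ both belong to $\mathcal F$. Their weights add up to twice the maximum, so both have maximum weight. Hence $M\setminus Y$ and $Y'\cap E$ partition a perfect matching. This means that $Y\cap E$ and $Y'\cap E$ cover the same vertices.

Thus every matching assigned to $g$ matches one fixed set of $2a$ vertices within itself, where $m/3\le a\le2m/3$. There are at most $a!\,(m-a)!=m!/\binom ma\le2^{-m/3}m!$ such matchings. Since all $m!$ perfect matchings are assigned, the bound follows.
\end{proof}

To prove Theorem~\ref{thm:lower}, we apply the lemma with $Z=V(G)\times[k]$. Every pair not mentioned below has weight $-1$, and so occurs in no coloring of maximum weight.

Suppose that $P_3+P_2\ind H$. Let $G$ be given by Lemma~\ref{lem:encode} for $B_0=K_{m,m}$, and give weight $1$ to the pairs $(w,j)$ with $w\in L_j$. The colorings of maximum weight are the perfect matchings of $B$. We let $E$ consist of the pairs corresponding to the edges $e'$.

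Suppose that $H$ contains an induced claw. Let $G$ be the line graph of $K_{m,m}$, let $E=V(G)\times\{1\}$, and give these pairs weight $1$. The colorings of maximum weight are the perfect matchings of $K_{m,m}$.

Finally, suppose that $H$ contains an induced cycle of length $g$. Subdivide each edge of the line graph of $K_{m,m}$ by $2g$ new vertices. The resulting graph $G$ has girth greater than $g$. Give the pair $(v,1)$ weight $1$ if $v$ is old and weight $2$ if $v$ is new, and let $E$ consist of the pairs of weight $1$. An independent set has at most $g$ new vertices on a subdivided edge, and it can have $g$ exactly when it does not contain both old ends. If it contains both, then dropping one end and choosing the new vertices on that edge afresh increases the weight. So the old vertices of the sets of maximum weight form precisely the maximum independent sets of the line graph, which are the perfect matchings of $K_{m,m}$.

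In each case $G$ is $H$-free and has $O(m^3)$ vertices, and the theorem follows.\qed

\end{document}
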